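# The Distortion-Perception Tradeoff as a Projection onto a Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator whose outputs must resemble the true signals in distribution generally pays for this in accuracy. Freirich, Michaeli and Meir determined the price for the mean squared error (MSE) and the Wasserstein-2 perception index: the least distortion at perception level $P$ is $D^*+(P^*-P)_+^2$. Their proof, and its later streamlined form, take a lower bound from the triangle inequality in Wasserstein space and then verify that an interpolated estimator meets it. We give a simpler proof, which evaluates the minimum directly. The perception constraint says that the estimator lies in an $L^2$ ball around some estimator of perfect perceptual quality. Minimizing first within the ball, and then over its center, yields the formula and an optimal estimator at once. Neither the Wasserstein triangle inequality nor geodesics are invoked. The same computation identifies all optimal estimators. It also applies to the Wasserstein-$\infty$ index, for which linear interpolation can be suboptimal.

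## 1 Introduction

Signal restoration methods are judged by how close each output is to the ground truth, and by how close the distribution of the outputs is to that of natural signals. Blau and Michaeli [4] showed that these two goals conflict. Freirich, Michaeli and Meir [6, Theorem 1] computed the resulting *distortion-perception (DP) function* for the MSE and the Wasserstein-2 distance $W_2$. They found that it is quadratic for every source and every degradation, and that it is attained by post-processing the conditional mean. The same quadratic expression appears in perception-aware compression [7, 9]. This paper gives a simpler proof of their theorem.

Our contributions are as follows. *(i)* We prove the full theorem, including attainment and the exact value of the perception index, by changing the order of two minimizations (Theorem 1). *(ii)* We read off all optimal estimators from the same computation (Theorem 2). *(iii)* We show that the argument remains exact for a perception index at which both halves of the earlier argument are loose (Theorem 3). Appendix A proves the standard background facts, and Appendix B proves the theorems. No result of [6] is assumed.

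The original proof rewrites the problem as a minimization over probability measures. It bounds that minimum by the $W_2$ triangle inequality and meets the bound along a geodesic. Zhang et al. [12] concurrently studied the achievable DP region of a fixed representation under the MSE. The shortest earlier proof we know is that of Hussein, Chen, Tian and Pradhan [7, Proposition 3 and Remark 3]. It keeps the triangle inequality and checks the interpolated estimator directly. We compare with it in Section 3.1. Yan, Wen and Liu [11] take another route, through a penalized objective, but they treat MSE-optimal encoders, for which $(P^*)^2=D^*$.

The devices we use are familiar elsewhere. Working with square-integrable random variables in place of their laws is Lions' lifting [5]. Treating a Wasserstein ball as a set of bounded perturbations of a reference variable is common in distributionally robust optimization [3, 10]. Eliminating an unknown intermediate variable before optimizing over couplings is the idea behind the multi-marginal formulation of barycenters [1]. Our contribution is to apply them to the DP function. The formula and the interpolated estimator are due to [6].

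## 2 Problem setting and preliminaries

### 2.1 The distortion-perception function

We write $|\cdot|$ for the Euclidean norm, $\|V\|=(\mathbb E|V|^2)^{1/2}$ for the $L^2$ norm of a random vector, and $s_+=\max(s,0)$. The set of couplings of two probability measures $\mu,\gamma$ on $\mathbb R^n$ is denoted by $\Pi(\mu,\gamma)$, and

$$
W_2^2(\mu,\gamma)=\inf_{\nu\in\Pi(\mu,\gamma)}\int |v-z|^2\,d\nu(v,z).
$$

Let $X$ be a signal in $\mathbb R^n$ with $\|X\|<\infty$, and let $Y$ be a random vector of measurements. An *estimator* $\hat X$ is drawn from a conditional distribution $p_{\hat X|Y}$ on $\mathbb R^n$, independently of $X$ given $Y$. Its *perception index* is $W_2(p_{\hat X},p_X)$. We call it *perfect* if $p_{\hat X}=p_X$. For $0\le P<\infty$, the DP function is

$$
D(P)=\inf_{p_{\hat X|Y}}\left\{\|X-\hat X\|^2 \;:\; W_2(p_{\hat X},p_X)\le P\right\}. \tag{1}
$$

Every feasible estimator is square integrable, since it can be coupled with a copy of $X$ at finite $L^2$ distance. Put

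$$
X^*=\mathbb E[X|Y],\qquad D^*=\|X-X^*\|^2,\qquad P^*=W_2(p_{X^*},p_X).
$$

Given $Y$, the error $X-X^*$ has mean zero and is independent of $\hat X-X^*$. Hence every square-integrable estimator satisfies the usual orthogonality relation

$$
\|X-\hat X\|^2=D^*+\|\hat X-X^*\|^2. \tag{2}
$$

### 2.2 Transport plans and nearest points

A *stochastic transformation* of $V$ is a vector $Z$ drawn from a conditional distribution $p_{Z|V}$, using fresh randomness. If $V$ is an estimator, then the pair $(V,Z)$ is independent of $X$ given $Y$, so $Z$ is an estimator too. We need two standard facts.

**Lemma 1 (Sampling an optimal plan).** *Let $V$ be a random vector in $\mathbb R^n$, and let $c:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ be continuous. There is a stochastic transformation $Z$ of $V$ such that $p_{VZ}$ minimizes $\int c\,d\nu$ over $\nu\in\Pi(p_V,p_X)$. In particular, the quadratic cost gives $p_Z=p_X$ and $\|V-Z\|=W_2(p_V,p_X)$.*

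**Lemma 2 (Nearest point of a ball).** *Let $a,z$ be points of a normed space, and let $r=\|z-a\|$. The distance from $a$ to the closed ball of radius $P$ around $z$ is $(r-P)_+$. It is attained at*

$$
N(a,z)=\begin{cases}a, & r\le P,\\[2pt] \left(1-\frac Pr\right)z+\frac Pr\,a, & r>P.\end{cases}
$$

## 3 Main results

### 3.1 The MSE–Wasserstein-2 tradeoff

**Theorem 1 (The DP function; Freirich, Michaeli and Meir).** *For every $P\ge0$,*

$$
D(P)=D^*+(P^*-P)_+^2. \tag{3}
$$

*The infimum in (1) is attained by a stochastic transformation of $X^*$ whose perception index is exactly $\min(P,P^*)$.*

For $P>P^*$ the constraint cannot be active, because by (2) the only estimator with distortion $D^*$ is $X^*$.

The Wasserstein distance in (1) is itself a minimum over a perfect estimator $Z$. We keep $Z$ as a variable and minimize over it last:

$$
D(P)-D^*
=\inf_{Z\text{ perfect}}\ \inf_{\|\hat X-Z\|\le P}\|\hat X-X^*\|^2
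=\inf_{Z\text{ perfect}}\big(\|Z-X^*\|-P\big)_+^2
=(P^*-P)_+^2. \tag{4}
$$

After (2), the three equalities are Lemma 1, Lemma 2, and Lemma 1 again. Appendix B.1 gives the details.

**What is saved?** The proofs in [6] and [7] already use (2). They also use Lemma 1 to construct their candidate estimator, and they check that candidate by the calculation behind Lemma 2. For optimality, they then run a second argument. It introduces a third transport problem, $W_2(p_{\hat X},p_{X^*})$, and bounds it using the theorem that $W_2$ satisfies the triangle inequality. Equation (4) shows that the tools of the construction already prove optimality, so the second argument can be dropped. The interpolated estimator also need not be proposed in advance, since it is the minimizer of the inner problem. Finally, the exact perception index follows from (3) by monotonicity, whereas [6] obtains it from constant-speed geodesics.

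**What remains?** We use the triangle inequality of the $L^2$ norm in Lemma 2, and conditional sampling in Lemma 1. These also underlie the usual gluing proof that $W_2$ is a metric. The saving is that we apply them directly to (1), without first building that metric. The existence of an optimal plan cannot be avoided: by (2), the attainment claim at $P=0$ is exactly the quadratic case of Lemma 1 for $V=X^*$.

### 3.2 Optimal estimators

An estimator is optimal precisely when both minimizations in (4) are solved. This gives the following description.

**Theorem 2 (All optimal estimators).** *Let $0\le P<P^*$. An estimator $\hat X$ attains $D(P)$ in (1) if and only if it can be realized as*

$$
\hat X=\left(1-\frac{P}{P^*}\right)Z+\frac{P}{P^*}X^*, \tag{5}
$$

*where $Z$ is a perfect estimator with $\|Z-X^*\|=P^*$.*

The case $P=0$ and the "if" direction correspond to Theorems 2 and 3 of [6]. The "only if" direction can also be deduced from the structure of Wasserstein geodesics [2, Section 7.2]. Here it comes from the uniqueness of the nearest point of a ball in a Hilbert space.

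## 4 A geometric perspective: balls in place of geodesics

Equation (4) views the feasible set as a union of balls centered at the perfect estimators. Linear interpolation appears because these balls are taken in the same norm that measures distortion. The change of order does not depend on this.

To illustrate, let $W_\infty(\mu,\gamma)$ be the infimum, over couplings of $\mu$ and $\gamma$, of the essential supremum of $|v-z|$. Define $D_\infty(P)$ by (1), with $W_\infty$ in place of $W_2$. The balls are now $L^\infty$ balls, and the projection is carried out separately at each outcome.

**Theorem 3 (The Wasserstein-$\infty$ index).** *For every $P\ge0$,*

$$
D_\infty(P)=D^*+\min_{\nu\in\Pi(p_{X^*},p_X)}\int\big(|v-z|-P\big)_+^2\,d\nu(v,z),
$$

*and this value is attained by a stochastic transformation of $X^*$.*

For example, let $X$ be uniform on $\{\pm1,\pm3\}$, let $Y$ be constant, and take $P=1$. Then $X^*=0$ and $P^*=\sqrt5$, and Theorem 3 gives

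$$
D_\infty(1)-D^*=\mathbb E\,(|X|-1)_+^2=2.
$$

Neither half of the earlier argument reaches this value. The triangle inequality, combined with $W_2\le W_\infty$, gives only the lower bound $(\sqrt5-1)^2<2$. An interpolated estimator $sZ$, with $Z$ perfect and $0\le s\le1$, is feasible only if $3-3s\le1$, because the atom at $3$ must be matched. Its excess distortion is then $5s^2\ge 20/9>2$.

## 5 Conclusion

The quadratic DP function is the minimum MSE plus the squared distance from a point to a ball. Choosing the center of that ball last gives the formula, its attainment and the form of every optimal estimator in one computation. The only fact needed from optimal transport is that an optimal plan exists and can be sampled.

## Appendix A. Background

We include the usual proofs of the two lemmas. They rely on two results from basic probability [8, Chapters 5 and 6]:

- A tight sequence of probability measures on a Euclidean space has a subsequence converging weakly to a probability measure.
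- A probability measure on $\mathbb R^n\times\mathbb R^n$ with first marginal $\mu$ can be written as $\mu(dv)\,\kappa(dz|v)$ for a conditional distribution $\kappa$.

*Proof of Lemma 1.* Let $m$ be the infimum, and let $\nu_k\in\Pi(p_V,p_X)$ be a minimizing sequence. The sequence is tight because its marginals are fixed. Pass to a subsequence converging weakly to some $\nu$, which has the same marginals. For every $M>0$,

$$
\int\min(c,M)\,d\nu=\lim_k\int\min(c,M)\,d\nu_k\le m.
$$

Letting $M\to\infty$ shows that $\nu$ is a minimizer. Write $\nu=p_V(dv)\,\kappa(dz|v)$ and draw $Z$ from $\kappa(\cdot|V)$. ∎

*Proof of Lemma 2.* If $r\le P$, then $a$ lies in the ball. Otherwise, every point $v$ of the ball satisfies $\|v-a\|\ge r-\|v-z\|\ge r-P$. The point $N(a,z)$ is at distance $P$ from $z$ and at distance $r-P$ from $a$. ∎

## Appendix B. Proofs of the main results

### B.1 Proof of Theorem 1

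Call $(\hat X,Z)$ an *admissible pair* if it is independent of $X$ given $Y$, $p_Z=p_X$, and $\|\hat X-Z\|\le P$. The first entry of such a pair is feasible in (1), by the definition of $W_2$. Conversely, Lemma 1 with $V=\hat X$ completes every feasible estimator to an admissible pair. By (2), $D(P)-D^*$ is therefore the infimum of $\|\hat X-X^*\|^2$ over admissible pairs.

Fix a perfect estimator $Z$. By Lemma 2 in $L^2$, no $\hat X$ with $\|\hat X-Z\|\le P$ is closer to $X^*$ than $N(X^*,Z)$. This point is a function of $(Y,Z)$, so it forms an admissible pair with $Z$. Hence

$$
D(P)-D^*=\inf_{Z\text{ perfect}}\big(\|Z-X^*\|-P\big)_+^2 .
$$

Every perfect $Z$ satisfies $\|Z-X^*\|\ge P^*$, by the definition of $W_2$. Lemma 1 with $V=X^*$ gives a stochastic transformation $Z_0$ of $X^*$ for which equality holds. This proves (3), and shows that the infimum is attained by $N(X^*,Z_0)$, which is again a stochastic transformation of $X^*$.

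Finally, if $P\ge P^*$, this estimator is $X^*$ and has perception index $P^*$. If $P<P^*$, its index cannot be any $Q<P$, since (3) gives $D(Q)>D(P)$. ∎

### B.2 Proof of Theorem 2

If (5) holds, then $\hat X=N(X^*,Z)$. It is therefore feasible, and $\|\hat X-X^*\|=P^*-P$. By (2) and (3), it is optimal.

Conversely, complete an optimal $\hat X$ to an admissible pair $(\hat X,Z)$. Then

$$
P^*-P=\|\hat X-X^*\|\ge\|Z-X^*\|-P\ge P^*-P.
$$

Thus $\|Z-X^*\|=P^*$, and $\hat X$ is a point nearest to $X^*$ in the ball of radius $P$ around $Z$. In a Hilbert space this point is unique, because the midpoint of two distinct nearest points would be strictly nearer. Hence $\hat X=N(X^*,Z)$ almost surely, which is (5). ∎

### B.3 Proof of Theorem 3

Let $c(v,z)=(|v-z|-P)_+^2$. If $W_\infty(p_{\hat X},p_X)\le P$, then the infimum of $\int c\,d\nu$ over $\Pi(p_{\hat X},p_X)$ is zero. Lemma 1 then supplies a perfect estimator $Z$ with $|\hat X-Z|\le P$ almost surely. Conversely, any estimator admitting such a $Z$ is feasible and square integrable.

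Fix a perfect $Z$, and apply Lemma 2 in $\mathbb R^n$ at each outcome. Subject to $|\hat X-Z|\le P$, the least value of $|\hat X-X^*|^2$ is $c(X^*,Z)$. It is attained by a measurable function of $(X^*,Z)$, which is a feasible estimator. By (2),

$$
D_\infty(P)-D^*=\inf_{Z\text{ perfect}}\mathbb E\,c(X^*,Z).
$$

Lemma 1 with $V=X^*$ identifies this infimum with the stated minimum, and attains it at a stochastic transformation $Z$ of $X^*$. The corresponding $\hat X$ is a function of $(X^*,Z)$, so it too is a stochastic transformation of $X^*$. ∎
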